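# What Is Retrieval Worth? Exact Limits of Retrieval-Augmented Task Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A vision-language model can be adapted to a new class by searching a web-scale database with the class name or a few seed images. Existing guarantees for this procedure assume that the search lands in the right cluster. We remove that assumption and determine the exact asymptotic minimax risk over all adaptive retrieval methods, for a database of $N$ items of which $m$ are relevant and the rest are arbitrary. For models with independent finite-valued coordinates, the risk is given by a variational problem in one coordinate. For Gaussian embeddings it is explicit. In the isotropic case in dimension $d$, a learner with $n$ seeds can extract from the database the equivalent of $k$ further labeled images, where

$$k(n+k)=\frac{nd}{\big(\sqrt{2\log N}-\sqrt{2\log m}\big)^2}.$$

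A method using $nd$ nearest-neighbor queries attains this value, and no method retrieving $N^{o(1)}$ items exceeds it.

## 1 Introduction

Contrastive models such as CLIP (Radford et al., 2021) classify an image by comparing it with one prototype per class. When the text prototype is inaccurate and labels are scarce, one can correct it with a cache of images (Zhang et al., 2022), and the cache can be filled from an unlabeled database (Udandarao et al., 2023).

Ming and Li (2024) studied why this works. They observed that image-to-image (I2I) retrieval beats text-to-image (T2I) retrieval, that it can approach a cache of in-distribution images, and that ensembling with the text classifier is important. Their analysis gives upper bounds for one pipeline. It assumes that the database consists of separated clusters and that retrieval samples uniformly from the cluster nearest to the query. An actual index returns the most extreme of billions of scores, computed from a noisy query. This leaves a basic question: ***how much can a few seeds extract from a large database, when every retrieval method is allowed and nothing is assumed about the irrelevant items?***

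In this work, we answer the question in two settings. Our contributions are as follows:

- We give a formula for the limiting minimax risk in general product models (**Theorem 3.1**). It covers text queries, image queries, distribution shift and any coordinatewise loss.
- We solve the Gaussian case explicitly (**Theorem 4.2**), including the dependence on the modality gap, the number of seeds, and the size and relevance of the database.
- We give an optimal Gaussian method. It queries with a running residual, subtracts a multiple of the query from each answer, and ensembles the results with the text and the seeds.
- We deduce strict separations between T2I, one-shot I2I and adaptive retrieval, and identify when text and retrieval must be combined (**Proposition 5.1**).

## 2 Retrieval-Augmented Task Adaptation

We first describe the data (Section 2.1) and then the learner's access to it (Section 2.2). Logarithms are natural.

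### 2.1 Preliminaries

**Target class.** A class has an unknown parameter $\theta$. A relevant database image has law $P_\theta$. The learner observes side information $Y\sim W_\theta$, for example a set of seed images.

**External database.** Nature draws $m$ independent images from $P_\theta$. An adversary who sees $\theta$ and these images adds $N-m$ distractors and orders the list $(x_1,\dots,x_N)$. Given $\theta$, the database is independent of $Y$.

### 2.2 Accessing the Database by Retrieval

In one *retrieval call*, the learner submits a measurable score $s(j,x)\in[-\infty,\infty)$. It receives the pair $(j,x_j)$ maximizing $s(j,x_j)$, with ties going to the smaller index. The score may depend on $Y$, on earlier answers and on private randomness.

This includes cosine similarity and any learned scoring function. Top-$K$ retrieval takes $K$ calls. Sampling an item with probability proportional to a weight $\omega(x_j)$ takes one call: add independent Gumbel variables to $\log\omega(x_j)$.

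After at most $B$ calls, the learner outputs a decision. The minimax risk is

$$\mathcal R^*=\inf_{\text{learner}}\ \sup_{\theta,\ \text{adversary}}\ \mathbb E[\text{loss}].$$

## 3 Theoretical Understanding

We begin with a general characterization of $\mathcal R^*$. The full proof is in Appendices A and B.

### 3.1 Problem Setup

Fix finite sets $\Theta,\mathcal X,\mathcal Y,\mathcal A$, kernels $P(x|\theta)$ and $W(y|\theta)$ with positive entries, and a loss $\ell:\Theta\times\mathcal A\to[0,1]$. The class parameter is any $\theta\in\Theta^d$, and

$$P_\theta=\bigotimes_i P(\cdot|\theta_i),\qquad W_\theta=\bigotimes_iW(\cdot|\theta_i),\qquad \text{loss}=\frac1d\sum_i\ell(\theta_i,a_i).$$

The symbol $Y_i$ may hold the $i$-th coordinates of several quantized seeds, of a text embedding, or of both. Since $P$ and $W$ are unrelated, $\theta_i$ may also encode a shift between web and target images.

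**Scenarios and tilts.** The following definitions concern a single coordinate. A *scenario* $\pi$ is a law of $(U,\theta)$, where $U$ is finite-valued. We then draw $Y\sim W(\cdot|\theta)$. The Bayes risk of the scenario is

$$\mathsf B(\pi)=\min_a\mathbb E\,\ell(\theta,a(U,Y)).$$

A *tilt* is a kernel $\tilde P(x|u,\theta,y)$ generating $X$. Put

$$D(\tilde P)=\mathbb E\,\mathrm{KL}\big(\tilde P(\cdot|U,\theta,Y)\,\|\,P(\cdot|\theta)\big),\qquad
J_\mu(\pi)=\max_{D(\tilde P)\le\mu}\big\{I_{\tilde P}(X;Y|U)-D(\tilde P)\big\}.$$

Let $\mathcal V(\lambda,\mu)$ be the supremum of $\mathsf B$ over finite mixtures of scenarios that share one $(U,Y)$-marginal and each satisfy $J_\mu\le\lambda$.

### 3.2 Main Result

**Theorem 3.1 (Exact limit of retrieval).** *Let $d\to\infty$ with*

$$\frac1d\log\frac Nm\to\lambda\in(0,\infty),\qquad \frac1d\log m\to\mu\in[0,\infty),\qquad m\ge d^2.$$

*If $B/d\to\infty$ and $\log B=o(d)$, then $\mathcal R^*\to\mathcal V(\lambda,\mu)$.*

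**Interpretations:** The variable $U$ represents what the distractors reveal about the class. Roughly a fraction $e^{-dD}$ of the relevant images look like draws from $\tilde P$, so such images exist when $D\le\mu$. A query can favor them by a factor $e^{dI}$. Hence $J_\mu$ measures the largest possible enrichment of relevant images, which competes with their rarity $\lambda$. The theorem says that an adversary gains nothing beyond keeping the enrichment below the rarity. It also says that a nearly linear budget is as good as any subexponential one.

When $\mu=0$, no tilting is possible. Mixtures are then unnecessary because mutual information is convex in the channel, and

$$\mathcal V(\lambda,0)=\sup\{\mathsf B(\pi):\ I(X;Y|U)\le\lambda\}.$$

## 4 A Finer-Grained Analysis for Gaussian Embeddings

We next treat continuous embeddings with $\log N\ll d$. Here we obtain a closed form (Section 4.2) and an explicit method (Section 4.3). The proof, in Appendix C, shares only Lemma A.1 with that of Theorem 3.1.

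### 4.1 Settings

The relevant images and the $n\ge1$ seeds are independent draws from $\mathcal N(\theta,I_d)$. The loss of a prototype $\hat\theta$ is

$$\|\hat\theta-\theta\|_h^2=\sum_ih_i(\hat\theta_i-\theta_i)^2.$$

A known covariance and a positive definite quadratic loss reduce to this form by whitening and rotation. We place the text embedding at the origin and assume a modality gap $\|\theta\|_h\le\tau$.

**Assumption 4.1.** The constants $C_0,c_0>0$ are fixed, $d\to\infty$, and

$$1\le h_i\le C_0,\quad \log N=o(d),\quad d^3\le m\le N^{1-c_0},\quad nd\le B\le N^{o(1)},\quad 0<\tau^2=o(d).$$

The last condition says that the text embedding is much closer to the class mean than a single image is.

### 4.2 How Much Do Retrieved Samples Help?

Let $\Delta=\sqrt{2\log N}-\sqrt{2\log m}$, and define

$$V(\Delta,\tau)=\max_{k\in(0,\infty]^d}\left\{\sum_i\frac{h_i}{n+k_i}\ :\ \sum_i\Big(\frac1{k_i}-\frac1{n+k_i}\Big)\le\Delta^2,\quad\sum_i\frac{h_i}{k_i}\le\tau^2\right\}.\tag{1}$$

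**Theorem 4.2 (Exact value of a database).** *Under Assumption 4.1,*

$$\mathcal R^*=(1+o(1))\,V(\Delta,\tau),$$

*and the method of Section 4.3 attains this risk with at most $nd$ nearest-neighbor queries. In particular, if $h\equiv1$, then*

$$\mathcal R^*=\frac{(1+o(1))\,d}{n+\max\{k_{\rm txt},k_{\rm ret}\}},\qquad k_{\rm txt}=\frac d{\tau^2},\qquad k_{\rm ret}(n+k_{\rm ret})=\frac{nd}{\Delta^2}.$$

**Interpretations:** Averaging $n+k$ labeled images has risk $d/(n+k)$. Thus $k_{\rm ret}$ is the size of the in-distribution cache that optimal retrieval can replace. The database enters only through $\Delta$, which is the lead of the best of $N$ Gaussian scores over the best of $m$.

### 4.3 Building an Optimal Cache

Let $k$ solve (1), and let $\beta,\gamma\ge0$ be the Lagrange multipliers of its first and second constraints. Set

$$r_i=\frac1{n+k_i},\qquad \kappa=\frac{\sqrt{2\log N}}\Delta,\qquad \rho=\sqrt{2\log(m/d^2)}-2,$$

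$$\eta(t)=\operatorname{diag}\Big(\frac\kappa{k_i+t}\Big),\qquad \Lambda(t)=\int_t^n\eta(s)^2\,ds,\qquad\Lambda=\Lambda(0).$$

**Queries.** Let $x(q)$ maximize $\langle q,x\rangle-\frac12x^\top\Lambda x$ over database items of norm at most $3\sqrt d$. If there are none, use the single item $0$ instead. This is a nearest-neighbor query at $\Lambda^{-1}q$ in a fixed diagonal metric.

**Spreading out the seeds.** Let $Y(n)$ be the sum of the seeds. Add an independent Brownian bridge to $(t/n)Y(n)$. The result $(Y(t))_{0\le t\le n}$ is a standard Brownian motion with drift $\theta$.

**Residual retrieval.** Put $t_b=b/d$ and $S_0=0$. For $b=0,\dots,nd-1$, draw a fresh $\xi_b\sim\mathcal N(0,\Lambda(t_b))$ and compute

$$q_b=S_b+\xi_b,\qquad c_b=x(q_b)-\rho\frac{q_b}{\|q_b\|},\qquad S_{b+1}=S_b+\int_{t_b}^{t_{b+1}}\eta(t)\big(dY(t)-c_b\,dt\big).$$

Each query asks for what the cache has not yet explained about the seeds. The subtraction in $c_b$ corrects a selection bias: even among relevant images, the top result leans toward the query by about $\sqrt{2\log m}$.

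**Ensemble.** Write $c(t)=c_b$ on $[t_b,t_{b+1})$, and define

$$p_i^0=\frac\gamma{r_i^2k_i^2},\qquad p_i(t)=\frac{2\beta}{h_ir_i^2(k_i+t)^3}.$$

The output is

$$\hat\theta_i=p_i^0\,r_iY_i(n)+\int_0^np_i(t)\,r_i\big[(k_i+t)c_i(t)+Y_i(n)-Y_i(t)\big]dt.\tag{2}$$

The first term averages the seeds with the text embedding, which is at the origin. The second averages each cache entry with the part of the seed information not yet used. If $\beta=0$, no retrieval is needed.

## 5 Discussion of Design Choices

An exact risk lets us compare designs directly. Below, $V(\infty,\tau)$ and $V(\Delta,\infty)$ denote (1) with its first or second constraint removed. The former is the asymptotic minimax risk without a database.

**Proposition 5.1 (Retrieval method and ensemble).** *In the Gaussian model:*

1. *With no seeds and $N\ge2m$, the minimax risk is exactly $\tau^2$ for every budget.*
2. *Under Assumption 4.1, suppose the learner retrieves only the $K\le N-m$ Euclidean nearest neighbors of the text embedding, of each seed and of the seed mean. Its worst-case risk is at least $(1-o(1))V(\infty,\tau)$, however it uses them.*
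3. *The values of $\tau$ for which $V(\Delta,\tau)<\min\{V(\infty,\tau),V(\Delta,\infty)\}$ form an open interval. This interval is nonempty exactly when the $h_i$ are not all equal.*

**Impact of the retrieval method.** In the worst case, T2I retrieval does not improve on the text prototype, and one-shot I2I retrieval does not improve on the text and the seeds. For $h\equiv1$, adaptive retrieval improves on both by an unbounded factor when $k_{\rm ret}\gg n+k_{\rm txt}$. The one-shot gains observed by Ming and Li (2024) are compatible with this, since real databases need not be worst-case.

**Impact of the ensemble.** For isotropic embeddings, the better of text and retrieval determines the risk. For anisotropic embeddings, their least favorable priors differ, and the combination can be strictly better than either.

**Impact of the number of seeds.** If $n\Delta^2\ll d$, then $k_{\rm ret}\sim\sqrt{nd}/\Delta\gg n$. If $n\Delta^2\gg d$, then $k_{\rm ret}\sim d/\Delta^2\ll n$. The low-data regime in which retrieval helps therefore ends at about $d/\Delta^2$ seeds.

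**Impact of database size.** We have

$$\Delta=\frac{2\log(N/m)}{\sqrt{2\log N}+\sqrt{2\log m}}.$$

Enlarging the database at a fixed relevant fraction helps, but only through square roots of logarithms.

**Impact on classification.** Let $h\equiv1$, and separate the class from a known background $\mathcal N(\theta_0,I_d)$ by a linear score with unit normal $v$ along $\hat\theta-\theta_0$. Its ROC curve is determined by the margin $\langle v,\theta-\theta_0\rangle$. The minimax expected loss of squared margin, $\|\theta-\theta_0\|^2-\langle v,\theta-\theta_0\rangle_+^2$, is also $(1+o(1))V(\Delta,\tau)$ (Appendix D).

## 6 Related Works

**Theory of retrieval-augmented adaptation.** Our question comes from Ming and Li (2024), whose bounds concern a fixed ensemble under a cluster model. Zhu et al. (2026) prove rates for nearest-neighbor in-context retrieval under smoothness and domain-shift conditions. Bensaid et al. (2026) express the value of a class name in labeled images, and $k_{\rm txt}$ is the minimax counterpart of their quantity. Black and So (2026) study recovery of a whole database from nearest-neighbor queries. These works do not determine the risk of the best adaptive retriever.

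**Aggregation and untrusted data.** Convex aggregation (Nemirovski, 2000; Tsybakov, 2003) gives error $O(\sqrt{d\log N/n})$ over the hull of $N$ vectors of norm $O(\sqrt d)$. The order of our upper bound for small $n$ is thus classical. Theorem 4.2 adds the exact value for all $n$, the role of $m$, and a converse in which the database does contain in-distribution images. Blanchard et al. (2024) aggregate related high-dimensional means. Our data model is the semi-verified model of Charikar et al. (2017), recently studied for Gaussians by Chen et al. (2025). There the learner reads the entire dataset.

**Identification systems.** Willems et al. (2003) showed that $I(X;Y)$ is the exponent of the largest i.i.d. database in which a noisy query identifies its source. Tuncel and Gündüz (2014) added lossy reconstruction. These results assume a known generating law and one matching entry. Theorem 3.1 has an arbitrary parameter, adversarial distractors and many matches.

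**Techniques.** The Gaussian lower bound follows the least-favorable-prior method of Pinsker (1980), and Lemma A.1 uses a leave-one-out count familiar from sample compression. The general learner combines calibration (Blackwell, 1956; Foster and Vohra, 1998) with compound decisions (Robbins, 1951). Residual queries resemble herding (Welling, 2009), and we analyze them as follow-the-perturbed-leader with random playout (Kalai and Vempala, 2005; Rakhlin et al., 2012). The weights in (2) were suggested by the single-crossing property of Guo et al. (2011).

## 7 Conclusion

We determined the minimax risk of retrieval-augmented adaptation for finite product models and for Gaussian embeddings. In the Gaussian case, the answer is an exchange rate between a database and labeled images, attained by nearest-neighbor search. The results are asymptotic and assume that the noise model, $m$ and $\tau$ are known. They leave open the exact multiclass error and budgets that are a fixed power of $N$.

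# Appendix

"With high probability" means with probability tending to one. In the upper bounds, this is uniform over $\theta$ and the adversary.

## A When Retrieval Misses Every Relevant Image

Give $\theta$ a prior, and let $X_1,\dots,X_N\sim P_\theta$ and $Y\sim W_\theta$ be conditionally independent. Independently, draw a *null database* $x'_1,\dots,x'_N$ i.i.d. from a law $Q$, and a uniform $m$-subset $E\subset[N]$. The *planted database* replaces $x'_j$ by $X_j$ for $j\in E$.

**Lemma A.1 (Hidden images).** *Suppose a set $G$ satisfies*

$$\Pr\big((\theta,Y,X_1)\in G,\ X_1\in A\mid Y\big)\le M\,Q(A)\quad\text{for all }A.$$

*Then every learner receives the same answers from the two databases, except with probability at most*

$$\Pr\big(\exists j\in E:(\theta,Y,X_j)\notin G\big)+(1+M)\,Bm/N.$$

*Proof.* Fix the learner's randomness. Run it on the null database with item $j$ deleted. Let $A_j$ be the set of $x$ such that $(j,x)$ would beat the answer to some call in this run, taking ties into account. The set $A_j$ depends only on $Y$ and $(x'_l)_{l\ne j}$.

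The run on the full null database returns item $j$ exactly when $x'_j\in A_j$. Otherwise it coincides with the run without $j$. At most $B$ items are returned, so $\sum_j\mathbb E\,Q(A_j)\le B$.

Suppose that $x'_j\notin A_j$ and $X_j\notin A_j$ for all $j\in E$. Then the null run returns no index in $E$, and no planted image beats any of its answers. The two runs therefore agree. Apart from the event that some planted image violates $G$, a union bound gives failure probability at most $\frac mN\sum_j(1+M)\,\mathbb E\,Q(A_j)$. ∎

## B Proof of Theorem 3.1

Write $w=\min W(y|\theta)>0$. For a joint law of $(U,\theta,Y,X)$, put

$$F=I(X;Y|U)-D=H(X|U)-I(X;\theta|U,Y)+\mathbb E\log P(X|\theta).\tag{3}$$

Both $F$ and $D$ are continuous in the joint law. For a fixed scenario, $F$ is concave and $D$ is convex in the tilt. Hence $J_\mu$ is nondecreasing and concave in $\mu$.

The function $J_\mu$ is also lower semicontinuous in $\pi$. For $\mu=0$ it is continuous. For $\mu>0$, mixing a tilt slightly with $P$ makes $D<\mu$, and the tilt then stays feasible for nearby scenarios.

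Let $p$ be the $(U,Y)$-marginal of a scenario and $\tilde p$ the joint law under a tilt. Define

$$f^*(u,x,y)=\tilde p(y|u,x)/p(y|u),$$

with $f^*=1$ where this is undefined. Then

$$0\le f^*\le1/w,\qquad \sum_yp(y|u)f^*(u,x,y)=1,\qquad \tilde{\mathbb E}\log f^*=I_{\tilde P}(X;Y|U).\tag{4}$$

### B.1 Creating Slack

Let $\pi^\varepsilon$ be the mixture of $\pi$, with weight $1-\varepsilon$, and a point mass at $(u_0,\theta_0)$. Here $u_0$ is a new symbol and $\theta_0$ is fixed. This operation commutes with mixtures, preserves equality of $(U,Y)$-marginals, and satisfies $\mathsf B(\pi^\varepsilon)\ge(1-\varepsilon)\mathsf B(\pi)$.

**Lemma B.1.** *For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that every scenario with $J_{(1-\delta)\mu}(\pi)\le\lambda+\delta$ has $J_\mu(\pi^\varepsilon)<\lambda$.*

*Proof.* Write $J=J_{(1-\delta)\mu}(\pi)$ and $J_0=J_0(\pi)$. Given $U=u_0$, the parameter is constant, so the mutual information is at most the divergence. By this and concavity,

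$$J_\mu(\pi^\varepsilon)\le(1-\varepsilon)J_{\mu/(1-\varepsilon)}(\pi)\le(1-\varepsilon)J_0+\frac{J-J_0}{1-\delta}\le\frac J{1-\delta}-\varepsilon J_0.$$

For any tilt, the Gibbs variational inequality gives $F\le\log\mathbb Ef^*$, with the expectation taken under the untilted law. By (4), this expectation would be $1$ if $X$ and $Y$ were independent given $U$. Pinsker's inequality therefore gives $\mathbb Ef^*\le1+\sqrt{J_0}/w$. It follows that $J_0\ge w^2J^2$.

If $J\le\lambda/2$, any $\delta<1/2$ works. Otherwise the displayed bound is at most $(\lambda+\delta)/(1-\delta)-\varepsilon w^2\lambda^2/4$, which is below $\lambda$ for small $\delta$. ∎

### B.2 Lower Bound

Take a mixture of scenarios $\pi_z$ as in the definition of $\mathcal V$. By Lemma B.1, at an arbitrarily small cost in Bayes risk we may assume $J_\mu(\pi_z)<\lambda$ for all $z$.

By compactness, there is $\delta>0$ with the following property. If a joint law $T$ has $(U,\theta,Y)$-marginal within $\delta$ of $\pi_z\otimes W$ and $D(T)\le\mu+\delta$, then $F(T)\le\lambda-\delta$. Call such a $T$ *good for $z$*.

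Draw one component $Z$ of the mixture, and then draw $(U_i,\theta_i)_{i\le d}$ i.i.d. from $\pi_Z$. Let $Q$ choose a conditional type given $U^d$ uniformly, and then a uniform sequence of that type. We apply Lemma A.1 conditionally on $(Z,U^d)$. The set $G$ requires the joint type of $(U^d,\theta,Y,X)$ to be good for $Z$. We use the standard facts about types listed in Appendix E.

The marginal condition holds with high probability. Some relevant image has $D(T)>\mu+\delta$ with probability at most $m\,\mathrm{poly}(d)\,e^{-d(\mu+\delta)}\to0$.

Fix a good type $T$ and condition also on $Y$. The measure $x\mapsto\Pr(X=x,\text{ type }T)$ has mass at most $e^{-dD(T)}$. It is invariant under coordinate permutations fixing $(U^d,Y)$, so it is uniform on one conditional type class. Consequently

$$\Pr(X=x,\text{ type }T\mid Z,U^d,Y)\le\mathrm{poly}(d)\,e^{-d[D(T)+H_T(X|U,Y)]}\le\mathrm{poly}(d)\,e^{dF(T)}Q(x)$$

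on that class. Summing over good types, we may take $M=\mathrm{poly}(d)\,e^{d(\lambda-\delta)}$. Then $(1+M)Bm/N\to0$.

With high probability, the learner thus gives the same output as on the null database. That output is independent of $\theta$ given $(U^d,Y)$. The components share their $(U,Y)$-marginal, so $Z$ is independent of $(U^d,Y)$. The posterior of $\theta_i$ is therefore the one-coordinate posterior of the mixture given $(U_i,Y_i)$. Each coordinate incurs at least the Bayes risk of the mixture, which proves $\liminf\mathcal R^*\ge\mathcal V(\lambda,\mu)$.

### B.3 Upper Bound

The learner uses the database to forecast each $Y_i$ before reading it. We show that these forecasts can serve as the variable $U$.

Fix a small $\delta>0$. Constants $C$ in this subsection depend only on $w$. Let $\mathcal U$ be a finite $\delta$-net, in $\ell_1$, of the distributions on $\mathcal Y$. Let $\mathcal F$ be the finite set of maps

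$$f:\mathcal U\times\mathcal X\times\mathcal Y\to\{\delta,2\delta,\dots\}\cap(0,2/w].$$

**Step 1: forecasting.** The forecasts $u_1,\dots,u_d\in\mathcal U$ define weights

$$\omega_i^f(x)=\prod_{l\le i}f(u_l,x^{(l)},Y_l),$$

where $x^{(l)}$ is the $l$-th coordinate of $x$. In round $i$, for each $f$, the learner samples $\lceil|\mathcal X|/\delta^2\rceil$ items with probabilities proportional to $\omega_{i-1}^f$. Let $q_i^f$ be the law of the $i$-th coordinate of such an item, and $\hat q_i^f$ its empirical version. This uses $O_\delta(d)\le B$ calls in total.

The learner then chooses $u_i$ by Lemma E.1. The tests are all maps $\mathcal U\times\mathcal Y\to\{\pm1\}$, together with

$$g_i^f(u,y)=\sum_x\hat q_i^f(x)f(u,x,y),\qquad f\in\mathcal F.$$

Let $\pi$ be the empirical law of $(u_i,\theta_i)$, and $p$ the $(U,Y)$-marginal of $\pi\otimes W$. With high probability, the following statements hold.

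- The empirical law of $(u_i,\theta_i,Y_i)$ is within $d^{-1/4}$ of $\pi\otimes W$. This follows from Azuma's inequality, because $Y_i\sim W(\cdot|\theta_i)$ given the past and $u_i$.
- For every $f$, $\sum_i\|\hat q_i^f-q_i^f\|_1\le2\delta d$. Each term has conditional mean at most $\delta$.
- The calibration inequalities hold. The sign tests then give $\sum_up(u)\|p(\cdot|u)-u\|_1\le C\delta$.

Combining these statements with $\log t\le t-1$, we obtain, for every $f$,

$$\begin{aligned}\log\frac1N\sum_j\omega_d^f(x_j)&=\sum_i\log\sum_xq_i^f(x)f(u_i,x,Y_i)\\&\le\sum_i\Big(\sum_{x,y}\hat q_i^f(x)\,p(y|u_i)f(u_i,x,y)-1\Big)+C\delta d.\end{aligned}\tag{5}$$

**Step 2: the empirical scenario is nearly feasible.** Consider all sets

$$A=\Big\{x:\prod_l f(u_l,x^{(l)},y_l)\ge t\Big\},$$

as $f$, the sequences $u,y$ and the threshold $t$ vary. There are $e^{O_\delta(d)}$ distinct such sets. By Chernoff's bound and a union bound, with high probability each one with $mP_\theta(A)\ge d^2/2$ contains at least $mP_\theta(A)/2$ relevant images.

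Take a tilt attaining $J_{(1-\delta)\mu}(\pi)$, with information $I$ and divergence $D$. Choose $f\in\mathcal F$ with $f^*\le f\le f^*+\delta$. By (4) and (5),

$$\sum_j\omega_d^f(x_j)\le Ne^{C\delta d}.\tag{6}$$

Now draw $X\sim\bigotimes_i\tilde P(\cdot|u_i,\theta_i,Y_i)$. The variable $\log\omega_d^f(X)$ has mean at least $dI-o(d)$. The log-likelihood ratio of this law to $P_\theta$ has mean $dD+o(d)$. Both variances are $O_\delta(d)$, uniformly over tilts. By Chebyshev's inequality and a change of measure, the set $A=\{\omega_d^f\ge e^{d(I-\delta)}\}$ satisfies

$$P_\theta(A)\ge\tfrac12e^{-dD-o(d)}.$$

If $\mu>0$, this gives $mP_\theta(A)\ge e^{\delta\mu d-o(d)}$. If $\mu=0$, the tilt equals $P$ and $P_\theta(A)\ge1/2$. In both cases $mP_\theta(A)\ge d^2/2$ for large $d$. The relevant images alone therefore have total weight at least $me^{d(I-D-\delta)-o(d)}$. Comparison with (6) yields

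$$J_{(1-\delta)\mu}(\pi)\le\lambda+C\delta.\tag{7}$$

**Step 3: the decision.** Let $\mathcal C$ be the set of scenarios on $\mathcal U\times\Theta$ satisfying (7). It is compact by lower semicontinuity. Let $\mathcal C(p,\zeta)$ consist of its members with $(U,Y)$-marginal within $\zeta$ of $p$. When this set is nonempty, put

$$v(p,\zeta)=\min_{a\text{ randomized}}\ \max_{\pi'\in\mathcal C(p,\zeta)}\mathbb E_{\pi'}\,\ell(\theta,a(U,Y)).$$

The learner computes the empirical law $\hat p$ of $(u_i,Y_i)$. It applies an optimal rule for $v(\hat p,d^{-1/4})$ to each pair $(u_i,Y_i)$, or an arbitrary rule if the set is empty. With high probability $\pi\in\mathcal C(\hat p,d^{-1/4})$. By the first statement in Step 1, the risk is then at most $\sup_pv(p,d^{-1/4})+o(1)$.

The limit superior of this bound is at most $\sup_pv(p,0)$. To see this, pass to a convergent subsequence of nearly maximizing marginals, use the rule optimal for their limit, and apply compactness of $\mathcal C$.

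By the minimax theorem, $v(p,0)$ is the largest Bayes risk of a finite mixture from $\mathcal C(p,0)$. Given $\varepsilon$, Lemma B.1 bounds it by $\mathcal V(\lambda,\mu)/(1-\varepsilon)$ once $\delta$ is small enough. Letting $\varepsilon\to0$ completes the proof. ∎

## C Proof of Theorem 4.2

Write $V=V(\Delta,\tau)$ and

$$A_i=\frac1{k_i}-r_i=\frac{nr_i}{k_i}=\int_0^n\frac{dt}{(k_i+t)^2}.$$

Implicit constants depend only on $C_0,c_0$. Assumption 4.1 gives $\Delta^2\asymp\log N$ and $\log d=o(\log N)$.

### C.1 The Optimizer

**Lemma C.1.** *The maximizer of (1) is unique and finite. Moreover:*

1. *The $k_i$ are within a factor $C_0$ of one another, $A_i=O(\Delta^2/d)$, and $\min_ik_i\to\infty$.*
2. *We have $p_i^0+\int_0^np_i(t)\,dt=1$.*
3. *We have $2\beta\Delta^2\le V$ and $\beta\le h_ik_i^2r_i/n$.*

*Proof.* In the variables $r_i\in[0,1/n)$, the objective is linear. Both constraints are strictly convex, since $1/k_i=r_i/(1-nr_i)$. The feasible set is compact and has a strictly feasible point. Hence the maximizer is unique and satisfies the Karush–Kuhn–Tucker conditions. With $g_i=(1+n/k_i)^2$, these read

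$$h_i\le\beta(g_i-1)+\gamma h_ig_i,\quad\text{with equality if }r_i>0.\tag{8}$$

Some $r_i$ is positive, which forces $\gamma<1$. Then no $r_j$ can vanish, so equality holds throughout and

$$g_i-1=\frac{(1-\gamma)h_i}{\beta+\gamma h_i}.$$

These numbers are within a factor $C_0$ of one another. Since $g_i-1=(n/k_i)(2+n/k_i)$, so are the $k_i$. The $A_i$ are therefore comparable, and $A_i=O(\Delta^2/d)\to0$. As $A_i\ge1/(k_i(k_i+1))$, claim 1 follows.

Multiplying (8) by $r_i^2$ gives $h_ir_i^2=\beta(k_i^{-2}-r_i^2)+\gamma h_ik_i^{-2}$. This is claim 2, because $\int_0^n2(k_i+t)^{-3}dt=k_i^{-2}-r_i^2$.

Finally, $\beta\le h_i/(g_i-1)\le h_ik_i^2r_i/n$. Also $2A_i=2r_i(\sqrt{g_i}-1)\le r_i(g_i-1)$, so $2\beta A_i\le h_ir_i$. Summing and using complementary slackness proves claim 3. ∎

For $h\equiv1$, uniqueness and symmetry make the $k_i$ equal. This gives the isotropic formula for $V$.

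### C.2 Lower Bound

Fix $\varepsilon\in(0,1/2]$ and put $k_i'=(1+\varepsilon)k_i$. Draw $\theta_i\sim\mathcal N(0,1/k_i')$ independently, and take $Q=\bigotimes_i\mathcal N(0,1+1/k_i')$. By Lemma C.1 and Chebyshev's inequality, $\|\theta\|_h\le\tau$ with high probability.

Let $X$ be a relevant image, and let $\iota$ be the log-density of its law given $Y$ with respect to $Q$, evaluated at $X$. The correlation $\varrho_i$ between the $i$-th coordinates of $X$ and of the seed mean satisfies

$$\varrho_i^2=\frac{n}{(k_i'+1)(n+k_i')}\le\frac{A_i}{1+\varepsilon}.$$

Diagonalizing each bivariate Gaussian shows that $\iota$ is distributed as

$$\sum_i\Big[-\tfrac12\log(1-\varrho_i^2)+\tfrac{\varrho_i}2(G_i^2-G_i'^2)\Big],$$

where $G_i,G_i'$ are independent standard normals. Since $\max_i\varrho_i\to0$, for bounded $s>0$ and large $d$,

$$\log\mathbb Ee^{s\iota}=-\frac12\sum_i\big[s\log(1-\varrho_i^2)+\log(1-s^2\varrho_i^2)\big]\le\Big(1-\frac\varepsilon2\Big)\frac{(s+s^2)\Delta^2}2.$$

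Put $a=\sqrt{2\log m}$, so that $\log(N/m)=\Delta^2/2+a\Delta$. Choose

$$M=\frac Nm\,e^{-\varepsilon\Delta^2/8},\qquad s=\max\Big\{\frac a\Delta,\frac\varepsilon8\Big\}=O(1).$$

Markov's inequality gives

$$\log\big[m\Pr(\iota>\log M)\big]\le\frac{(s\Delta-a)^2}2-\frac{s\varepsilon\Delta^2}8\le-\frac{s\varepsilon\Delta^2}{16}\to-\infty.$$

Lemma A.1 applies with $G=\{\iota\le\log M\}$, and $(1+M)Bm/N\to0$. With high probability, the output therefore equals the output $\hat\theta'$ on the null database.

Given $Y$ and $\hat\theta'$, the parameter is Gaussian with independent coordinates of variances $1/(n+k_i')\ge r_i/(1+\varepsilon)$. By Anderson's inequality, $\|\hat\theta'-\theta\|_h^2$ stochastically dominates $\sum_ih_ir_iG_i^2/(1+\varepsilon)$. The coefficients are comparable, so this sum exceeds $V/(1+2\varepsilon)$ with high probability.

Intersecting these events gives $\mathcal R^*\ge(1-o(1))V/(1+2\varepsilon)$. Now let $\varepsilon\to0$.

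### C.3 Upper Bound

Let $\bar c_b$ be the mean of $c_b$ over $\xi_b$, given the database and the earlier steps. Define $\bar c(t)$ accordingly, and put $R_i(t)=\mathbb E(\bar c_i(t)-\theta_i)^2$.

**Lemma C.2 (Accuracy of the cache).** *If $\beta>0$, then*

$$\sum_i\int_0^n\frac{R_i(t)}{k_i+t}\,dt\le(1+o(1))\Delta^2.$$

*Proof.* Here $\sum_iA_i=\Delta^2$ and $\Lambda=\kappa^2\operatorname{diag}(A_i)$. Thus $\operatorname{tr}\Lambda=2\log N$ and $\|\Lambda\|=O(\log N/d)$. Condition on the database and define

$$\Psi(q)=\max_x\big[\langle q,x\rangle-\tfrac12x^\top\Lambda x\big]-\rho\|q\|-\langle q,\theta\rangle,\qquad \Phi_b(S)=\mathbb E\Psi(S+\xi_b).$$

The maximum is over the items used to define $x(q)$, and $\Phi_{nd}=\Psi$. The function $\Psi$ is $O(\sqrt d)$-Lipschitz, and $\nabla\Phi_b(S_b)=\bar c_b-\theta$.

*Initial value.* For each $x$, we have $\mathbb E\exp(\langle\xi_0,x\rangle-\frac12x^\top\Lambda x)=1$. The expected maximum is therefore at most $\log N$. Also $\mathbb E\|\xi_0\|=(1-o(1))\sqrt{2\log N}$, since $\|\Lambda\|=o(\operatorname{tr}\Lambda)$. Hence

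$$\Phi_0(0)\le\log N-\rho\sqrt{2\log N}+o(\log N).\tag{9}$$

*Final value.* Work on the event of Lemma E.2. Given $q$, take the relevant image $\theta+z$ supplied by that lemma for the direction of $q-\Lambda\theta$. Its norm is at most $3\sqrt d$, so

$$\begin{aligned}\Psi(q)&\ge\langle q-\Lambda\theta,z\rangle-\rho\|q\|-\tfrac12\theta^\top\Lambda\theta-\tfrac12z^\top\Lambda z\\&\ge-\rho\|\Lambda\theta\|-\tfrac12\theta^\top\Lambda\theta-(1+o(1))\log N\\&=-(1+o(1))\log N.\end{aligned}\tag{10}$$

The last step uses $\|\theta\|^2=o(d)$ and $\rho^2=o(d)$.

*One step.* Put $E_b=\int_{t_b}^{t_{b+1}}\eta(t)\,dt$. The increment $S_{b+1}-S_b$ is $-E_b(c_b-\theta)$ plus an independent centered Gaussian with covariance $\Lambda(t_b)-\Lambda(t_{b+1})$. Averaging over this Gaussian gives

$$\mathbb E[\Phi_{b+1}(S_{b+1})\mid S_b,c_b]=\Phi_b\big(S_b-E_b(c_b-\theta)\big).$$

Let $\sigma(t)^2=\Lambda(t)_{11}$. All diagonal entries of $\Lambda(t)$ are comparable, so Gaussian integration by parts gives $\|\nabla^2\Phi_b\|=O(\sqrt d/\sigma(t_b))$. Moreover, $\|E_b(c_b-\theta)\|^2=O(\eta_{11}(t_b)^2/d)$. Taylor's theorem, followed by averaging over $c_b$, gives

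$$\mathbb E\Phi_{b+1}(S_{b+1})\le\mathbb E\Phi_b(S_b)-\mathbb E\big[(\bar c_b-\theta)^\top E_b(\bar c_b-\theta)\big]+O\Big(\frac{\eta_{11}(t_b)^2}{\sqrt d\,\sigma(t_b)}\Big).$$

Within a step, $\eta_{11}(t_b)\le2\eta_{11}(t)$ and $\sigma(t_b)\ge\sigma(t)$. The remainders thus sum to at most a constant times

$$\sqrt d\int_0^n\frac{\eta_{11}(t)^2}{\sigma(t)}\,dt=2\sqrt d\,\sigma(0)=O\big(\sqrt{\log N}\big).$$

*Conclusion.* We telescope, use (9) and (10), and average over the database. The databases excluded by Lemma E.2 contribute $o(1)$, because $\|\bar c_b-\theta\|^2=O(d)$ and $\int_0^n(k_i+t)^{-1}dt\le\log(1+n)\le d$. Since $\rho=\sqrt{2\log m}-o(\sqrt{\log N})$, we obtain

$$\kappa\sum_i\int_0^n\frac{R_i(t)}{k_i+t}\,dt\le2\log N-\rho\sqrt{2\log N}+o(\log N)=(1+o(1))\kappa\Delta^2.\qquad∎$$

**Risk of the ensemble.** Let $\bar\theta$ be (2) with $\bar c$ in place of $c$. By Lemma C.1, $\bar\theta_i$ is a convex combination of estimators. The estimator $r_iY_i(n)$ has mean squared error

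$$r_i^2(k_i^2\theta_i^2+n)=r_i+r_i^2k_i^2\Big(\theta_i^2-\frac1{k_i}\Big).$$

Because $Y(n)-Y(t)$ is independent of $\bar c(t)$, the estimator indexed by $t$ has mean squared error

$$r_i^2\big[(k_i+t)^2R_i(t)+n-t\big]=r_i+r_i^2(k_i+t)^2\Big(R_i(t)-\frac1{k_i+t}\Big).$$

Jensen's inequality and the definitions of the weights give

$$\mathbb E\|\bar\theta-\theta\|_h^2\le V+\gamma\Big(\|\theta\|_h^2-\sum_i\frac{h_i}{k_i}\Big)+2\beta\Big(\sum_i\int_0^n\frac{R_i(t)}{k_i+t}\,dt-\sum_iA_i\Big).$$

The second term is nonpositive by complementary slackness. The third vanishes if $\beta=0$. Otherwise it is at most $o(\beta\Delta^2)=o(V)$, by Lemmas C.1 and C.2.

**Sampling error.** If $\beta=0$, then $\hat\theta=\bar\theta$. Otherwise, the coefficient of $c_i(t)$ in (2) is

$$\omega_i(t)=\frac{2\beta}{h_ir_i(k_i+t)^2}\le\frac{2k_i^2}{n(k_i+t)^2}.$$

These coefficients are comparable across $i$, and

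$$\int_0^n\omega_i^2\le\frac2n\cdot\frac{2k_i^2A_i}n=\frac{4k_ir_i}n.$$

The vectors $c_b-\bar c_b$ are martingale differences of squared norm $O(d)$, and each step has length $1/d$. Orthogonality and Cauchy–Schwarz give

$$\mathbb E\|\hat\theta-\bar\theta\|_h^2=O\Big(\int_0^n\omega_1^2\Big)=O(k_1r_1/n).$$

Since $k_1\le1/A_1=O(d/\Delta^2)$ and $V\asymp dr_1$, this is $o(V)$. The triangle inequality in $L^2$ completes the proof. ∎

## D Proofs for Section 5

**Proposition 5.1(1).** The output $0$ has risk at most $\tau^2$. Conversely, fix $\theta^*$ with $\|\theta^*\|_h=\tau$. Let the database hold $m$ draws from $\mathcal N(\theta^*,I_d)$, then $m$ draws from $\mathcal N(-\theta^*,I_d)$, then zeros. This database law is allowed under both $\theta=\theta^*$ and $\theta=-\theta^*$. The average of the two losses is at least $\tau^2$ for every output.

**Proposition 5.1(2).** Let all distractors equal $0$, and list them first. We have $\log(mn)=o(d)$ and $\|\theta\|^2=o(d)$. By a union bound, with high probability every relevant $x$ and every permitted query $y$ satisfy $\|x\|^2=d+o(d)$ and $\langle x,y\rangle=o(d)$. Then $\|y-x\|>\|y\|$, so only distractors are returned. Apply the prior and the Anderson argument of Appendix C.2 with $k_i=\sum_jh_j/\tau^2$, which is the maximizer for $V(\infty,\tau)$.

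**Proposition 5.1(3).** Put $\psi(r)=r/(1-nr)$ and $H=\sum_ih_i$. Let $\bar r$ solve $d(\psi(\bar r)-\bar r)=\Delta^2$, and let $r^*$ be the maximizer for $V(\Delta,\infty)$. Define

$$\tau_1^2=H\psi(\bar r),\qquad \tau_2^2=\sum_ih_i\psi(r_i^*).$$

By (8), the maximizer for $V(\infty,\tau)$ is constant. It violates the first constraint exactly when $\tau>\tau_1$. The vector $r^*$ violates the second exactly when $\tau<\tau_2$. By uniqueness, the strict inequality holds exactly on $(\tau_1,\tau_2)$.

If $h$ is constant, then $\tau_1=\tau_2$. Otherwise (8) shows that $r^*$ is not constant, so $\sum_ih_ir_i^*>H\bar r$. Since $\psi$ is convex and increasing, Jensen's inequality gives $\tau_2>\tau_1$. ∎

**The margin.** The loss of squared margin is the squared distance from $\theta$ to the ray $\{\theta_0+tv:t\ge0\}$. It is at most $\|\hat\theta-\theta\|^2$, which gives the upper bound. It is at least the squared distance to the corresponding line. In Appendix C.2, Anderson's inequality on $v^\perp$ shows that this squared distance stochastically dominates $\chi^2_{d-1}/(n+k_1')$. The same lower bound follows. ∎

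## E Auxiliary Lemmas

**Standard facts.** We use the following facts about types (Csiszár and Körner, 2011, Chapter 2). There are $\mathrm{poly}(d)$ joint types on fixed finite alphabets. A conditional type class with conditional entropy $H$ has between $e^{dH}/\mathrm{poly}(d)$ and $e^{dH}$ elements. Its probability under a memoryless channel is at most $e^{-dD}$, where $D$ is its conditional divergence from that channel.

Anderson's inequality states that $\Pr(G+v\in K)\le\Pr(G\in K)$ for a centered Gaussian vector $G$, a symmetric convex set $K$ and any vector $v$.

**Lemma E.1 (Calibration, after Blackwell, 1956).** *Let $\mathcal U$ be a finite $\delta$-net, in $\ell_1$, of the distributions on $\mathcal Y$. In round $i$, a fixed finite number of tests $g_i:\mathcal U\times\mathcal Y\to[-L,L]$ are revealed. There is a randomized choice of $u_i$, made before seeing $Y_i$, such that with high probability every test satisfies*

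$$\frac1d\sum_i\Big[g_i(u_i,Y_i)-\sum_yu_i(y)g_i(u_i,y)\Big]\le2L\delta.$$

*Proof.* Let $\Xi_i$ be the vector, indexed by tests, of the sums of the first $i$ brackets minus $iL\delta$. For any law of $Y_i$, the nearest net point makes every expected increment nonpositive. By the minimax theorem, some law of $u_i$ therefore has

$$\mathbb E\langle\Xi_{i-1}^+,\Xi_i-\Xi_{i-1}\rangle\le0$$

for every value of $Y_i$. Use this law. The increments are bounded and $\|(a+b)^+\|\le\|a^++b\|$, so $\mathbb E\|\Xi_d^+\|^2=O(d)$. Markov's inequality finishes the proof. ∎

**Lemma E.2 (Relevant images in every direction).** *Suppose Assumption 4.1 holds and $\|\Lambda\|=O(\operatorname{tr}\Lambda/d)$. Let $z_1,\dots,z_m$ be independent standard Gaussian vectors. Except with probability $(5\sqrt d)^de^{-d^2/6}$, for every unit vector $v$ some $z_j$ satisfies*

$$\langle z_j,v\rangle\ge\rho,\qquad\|z_j\|\le2\sqrt d,\qquad z_j^\top\Lambda z_j\le(1+o(1))\operatorname{tr}\Lambda.$$

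*Proof.* Fix $v$ and write $z=\zeta v+z_\perp$, with independent components. By the choice of $\rho$,

$$\Pr(\rho+1\le\zeta\le\rho+2)\ge\frac{d^2}{m\sqrt{2\pi}}.$$

By Gaussian concentration, with probability at least $1-2e^{-2}>1/2$,

$$\|z_\perp\|\le\sqrt d+2,\qquad\|\Lambda^{1/2}z_\perp\|\le\sqrt{\operatorname{tr}\Lambda}+2\|\Lambda\|^{1/2}.$$

Since $\rho=o(\sqrt d)$, these events imply both required norm bounds, as well as $\langle z,v\rangle\ge\rho+1$. All $m$ draws fail with probability at most $e^{-d^2/6}$.

Take a union bound over a $1/(2\sqrt d)$-net of the unit sphere, of size at most $(5\sqrt d)^d$. Passing from a net point to a nearby unit vector lowers the inner product by at most $1$. ∎
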